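\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\sgn}{sgn}

\title{The Statistical Value of the Tolerance in Strong D-stationarity:\\
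Exact Rates for Composite Difference-max Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Composite $\eps$-strong d-stationary points of a difference-max empirical risk are known to be
consistent for every fixed tolerance $\eps>0$. We determine how their statistical accuracy depends on $\eps$.
Accuracy is measured by the least slope of the population risk within distance $\delta$ of the point, and we
find its worst-case order jointly in the sample size $N$, the dimension $p$, $\eps$ and $\delta$.
For smooth convex pieces the order is $\min\{1,\sqrt{p\log(1/\theta_*)/N}\}$, where
$\theta_*=\min\{\eps,\delta,\sqrt{p/N}\}$. In fixed dimension we also find the exact constant: for
$1$-Lipschitz losses and fixed $\eps$ and $\delta$, the worst case is asymptotic to $\sqrt{(p-1)\log N/(2N)}$.
For affine pieces the order is $\sqrt{d/N}$ with $d=\min\{N,p,\eps^{-2}+\delta^{-2}\}$, so the tolerance can
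replace the dimension. For noisy amplitude-based phase retrieval with a bounded design, the worst-case slope at
the point itself has order $\sqrt{d/N}$ with $d=\min\{N,p,\eps^{-2}+\sqrt N\}$.
\end{abstract}

\begin{center}
\parbox{0.95\hsize}{{\bf KEY WORDS:}\; Directional stationarity; Difference-max programs; Sample average
approximation; Finite-sample rates; Lower bounds; Phase retrieval.}
\end{center}

\section{Introduction}

Let $\omega=(\xi,z)$ be a random input--response pair with distribution $\IP$, and let $X\subset\R^p$ be compact
and convex. The population problem
\begin{equation}\label{eq:pop}
\operatornamewithlimits{minimize}_{x\in X}\ \calM(x)\triangleq\E[\calL(x;\omega)]
\end{equation}
is approximated, given independent copies $\omega^1,\ldots,\omega^N$ of $\omega$, by the empirical problem
\begin{equation}\label{eq:emp}
\operatornamewithlimits{minimize}_{x\in X}\ \calM_N(x)\triangleq\frac1N\sum_{n=1}^N\calL(x;\omega^n).
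\end{equation}
We study composite difference-max losses
\begin{equation}\label{eq:loss}
\calL(x;\omega)=h(m(x;\xi);z),\qquad
m(x;\xi)=\underbrace{\max_{1\le j\le k_f}f_j(x;\xi)}_{f(x;\xi)}-\underbrace{\max_{1\le j\le k_g}g_j(x;\xi)}_{g(x;\xi)},
\end{equation}
where $h(\bullet;z)$ is convex and the pieces $f_j$ and $g_j$ are convex and differentiable in $x$.
Piecewise affine regression and amplitude-based phase retrieval have this form.

Algorithms for such problems \cite{PRA,CPS} examine all pieces whose values are within a tolerance $\eps$ of the
maximum. Extending a notion of Lu, Zhou and Sun \cite{LZS}, Qi, Cui, Liu and Pang \cite{QCLP} defined the
corresponding \emph{composite $\eps$-strong d-stationary points} of \eqref{eq:emp}. They proved that these points
approach the d(irectional)-stationary points of \eqref{eq:pop}, at the rate $N^{-1/2}$ when the pieces are affine
and a quadratic growth condition holds. In their theory $p$ and $\eps$ are fixed, and every positive $\eps$ gives
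the same conclusion. A larger tolerance is more expensive, since more combinations of pieces must be examined.
We therefore ask: \emph{how much population stationarity does a given tolerance buy?}

The existing comparisons of empirical and population stationarity do not involve a tolerance. For smooth losses,
gradients converge uniformly \cite{MBM}. Foster, Sekhari and Sridharan \cite{FSS} obtained the dimension-free rate
$N^{-1/2}$ for smooth linear models. They also showed that dimension-free convergence of gradients fails for a
single ReLU, and restored it under a margin assumption. For weakly convex losses, Davis and Drusvyatskiy \cite{DD}
proved that gradients of Moreau envelopes converge at the rate $\sqrt{p\log N/N}$, and at the dimension-free rate
$N^{-1/4}$ for generalized linear models. Kornowski, Liu and Talwar \cite{KLT} gave a bound of the former kind for
Goldstein stationarity. Subdifferentials themselves converge uniformly under Vapnik--Chervonenkis (VC) or
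definability conditions; see Ruan \cite{Ruan} and Tian and Royset \cite{TR26}. Without such conditions the uniform
law can fail \cite{TR25}, and even a convex empirical minimizer can have a large population gradient \cite{ADS}.
Losses of the form \eqref{eq:loss} need be neither weakly convex nor definable.

Let $\calW$ be the worst case, over normalized instances of \eqref{eq:loss}, of the expected population slope near
the least favorable composite $\eps$-strong d-stationary point. Here ``near'' means that we take the least slope
within distance $\delta$; Section~\ref{sec:setup} gives the definitions. For $p\ge2$ we prove the following.
\begin{itemize}
\item For smooth convex pieces, with $\theta_*=\min\{\eps,\delta,\sqrt{p/N}\}$,
\[
\calW\asymp\min\left\{1,\ \sqrt{\frac{p\log(1/\theta_*)}{N}}\right\}.
\]
If $p$ is fixed and $\log(1/\theta_*)=o(N)$, then $\calW\sim\sqrt{(p-1)\log(1/\theta_*)/N}$
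(Theorem~\ref{th:smooth}). Thus, for fixed $p$ and $\delta>0$, tolerances $\eps_N\le1$ give $\calW\to0$ exactly
when $\log(1/\eps_N)=o(N)$. Raising the tolerance above $N^{-1/2}$ does not improve even the leading constant.

\item For affine pieces, the worst case has order
\[
\min\left\{1,\ \sqrt{\frac pN},\ \frac1{\min\{\eps,\delta\}\sqrt N}\right\}
\]
(Theorem~\ref{th:affine}). A tolerance below $p^{-1/2}$ gives the same order as plain d-stationarity. A larger one
gives a dimension-free guarantee, with no margin assumption on the distribution.

\item For correctly specified noisy phase retrieval with a bounded design, the worst-case slope at the point itself
has order $\min\{1,\sqrt{p/N},\,N^{-1/4}+1/(\eps\sqrt N)\}$ (Theorem~\ref{th:phase}). When $p\ge\sqrt N$, the floor
$N^{-1/4}$ applies even to global empirical minimizers.
\end{itemize}

The upper bounds on the orders combine Ekeland's principle \cite{Ekeland} with standard empirical process
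estimates, in the spirit of \cite{DD,Ruan}. Our main contributions are the matching lower bounds in all four
parameters and the entropy estimate that yields the constant $p-1$.

\section{Problem Structure and Measures of Stationarity}\label{sec:setup}

Norms are Euclidean unless marked otherwise, and $\B_r(x)$ is the closed ball of radius $r$ about $x$. Fix a number
$K\ge10$. Unless stated otherwise, $c$, $C$ and the constants implied by $\asymp$ are positive and depend only on
$K$. All problem data are measurable in $\omega$, and we use outer expectations where needed.

\begin{assumption}\label{ass}
(a) $X$ is a nonempty compact convex subset of $\B_1(0)$, and $k_f+k_g\le K$.

(b) Each piece is convex, and on $\B_2(0)$ its gradient is $K$-Lipschitz and has norm at most $K$.

(c) Each $h(\bullet;z)$ is nonnegative, convex and $K$-Lipschitz, and $\calM$ is finite on $X$.

(d) Each $\calL(\bullet;\omega)$ is $1$-Lipschitz on $X$.
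\end{assumption}

Condition (d) fixes the scale of the loss. An \emph{instance} is a choice of $X$, $\IP$, $h$ and pieces satisfying
Assumption~\ref{ass}. It is \emph{affine} if all pieces are affine in $x$.

Write $h=h^\uparrow+h^\downarrow$, where the right derivatives of $h^\uparrow$ and $h^\downarrow$ are
$\max\{h'_+,0\}$ and $\min\{h'_+,0\}$. Both summands are convex and $K$-Lipschitz; the first is nondecreasing and the
second is nonincreasing. The $\eps$-active indices of $f$ and the associated minorant are
\begin{align*}
\calA_{f;\eps}(x;\xi)&\triangleq\{j\mid f_j(x;\xi)\ge f(x;\xi)-\eps\},\\
f_{x;\eps}(y;\xi)&\triangleq\max_{j\in\calA_{f;\eps}(x;\xi)}\left[f_j(x;\xi)+\nabla f_j(x;\xi)^\top(y-x)\right].
\end{align*}
Define $\calA_{g;\eps}$ and $g_{x;\eps}$ in the same way, and put
\[
R_{N;x;\eps}(y)\triangleq\frac1N\sum_{n=1}^N\Big[h^\uparrow\big(f(y;\xi^n)-g_{x;\eps}(y;\xi^n);z^n\big)
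+h^\downarrow\big(f_{x;\eps}(y;\xi^n)-g(y;\xi^n);z^n\big)\Big].
\]

\begin{definition}[{\cite[Definition 4.4 and Remark 4.5]{QCLP}}]
Let $\eps\in[0,\infty]$. A point $x\in X$ is \emph{composite $\eps$-strong d-stationary} for \eqref{eq:emp} if it
minimizes $R_{N;x;\eps}$ over $X$. The set of such points is $\calD_{N;\eps}$.
\end{definition}

Since $f_{x;\eps}\le f$ and $g_{x;\eps}\le g$, with equality at $x$, we have
\begin{equation}\label{eq:major}
R_{N;x;\eps}\ge\calM_N,\qquad R_{N;x;\eps}(x)=\calM_N(x).
\end{equation}
Hence $\calD_{N;\eps}$ contains every global minimizer of \eqref{eq:emp}. The set shrinks as $\eps$ grows, and
$\calD_{N;0}$ is the set of d-stationary points \cite[Lemma 4.3]{QCLP}.

By dominated convergence, $\calM$ has directional derivatives $\calM'(x;v)=\E[\calL'(x;v;\omega)]$. Define
\[
s(x)\triangleq\inf\{\lambda\ge0\mid\calM'(x;y-x)\ge-\lambda\|y-x\|\ \ \forall\,y\in X\},\qquad
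s_\delta(x)\triangleq\inf_{x'\in X\cap\B_\delta(x)}s(x').
\]
The \emph{slope} $s(x)$ lies in $[0,1]$ and vanishes exactly when $x$ is d-stationary for \eqref{eq:pop}.
Taking $\delta>0$ gives the usual notion of near-stationarity in nonsmooth optimization. Our object of study is
\begin{equation}\label{eq:W}
\calW(N,p,\eps,\delta)\triangleq\sup_{\text{instances in }\R^p}\ \E\Big[\sup_{x\in\calD_{N;\eps}}s_\delta(x)\Big].
\end{equation}
The same supremum over affine instances is denoted by $\calW^{\rm aff}$. Both are nonincreasing in $\eps$ and in
$\delta$. We use the conventions $1/0=\infty$ and $1/\infty=0$.

\section{From Empirical to Population Stationarity}

Put $Z_N\triangleq\calM_N-\calM$, and let
\[
\Delta_N\triangleq\sup_{x,y\in X}|Z_N(y)-Z_N(x)|,\qquad
V_N(r)\triangleq\frac1r\sup_{x,y\in X,\ \|y-x\|\le r}|Z_N(y)-Z_N(x)|.
\]
A positive tolerance allows us to ignore the fluctuations of $Z_N$ at scales finer than $\eps$.

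\begin{lemma}\label{lm:transfer}
Every $x\in\calD_{N;\eps}$ is d-stationary for \eqref{eq:emp}. If $0<r\le\eps/(2K)$, then
\begin{equation}\label{eq:ball}
\calM_N(y)\ge\calM_N(x)-K^2\|y-x\|^2\qquad\forall\,y\in X\cap\B_r(x),
\end{equation}
and $s_r(x)\le V_N(r)+K^2r$. For affine instances, both terms containing $K^2$ may be omitted.
\end{lemma}

\begin{proof}
The first assertion follows from $\calD_{N;\eps}\subseteq\calD_{N;0}$. If $f_j$ is active at $y\in X\cap\B_r(x)$,
then $f_j(x)\ge f(y)-Kr\ge f(x)-2Kr$, so $j$ is $\eps$-active at $x$. Therefore
$0\le f(y)-f_{x;\eps}(y)\le\frac K2\|y-x\|^2$, and likewise for $g$. This gives
$R_{N;x;\eps}(y)\le\calM_N(y)+K^2\|y-x\|^2$, and hence \eqref{eq:ball}. Affine pieces have no linearization error.

The rest is Ekeland's argument. Put $\lambda_0=V_N(r)+K^2r$. By \eqref{eq:ball}, $\calM\ge\calM(x)-\lambda_0r$ on
$X\cap\B_r(x)$. For $\lambda>\lambda_0$, let $x'$ minimize $\calM+\lambda\|\bullet-x\|$ on this set. Comparison with
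$x$ gives $\|x'-x\|\le\lambda_0r/\lambda<r$. Thus $x'$ is a local minimizer of the penalized function on $X$, and
$s(x')\le\lambda$. Let $\lambda\downarrow\lambda_0$.
\end{proof}

\begin{lemma}\label{lm:chain}
For $0<r\le1/2$, we have $\E V_N(r)\le C\sqrt{p\log(1/r)/N}$.
\end{lemma}

\begin{proof}
By Hoeffding's inequality and Assumption~\ref{ass}(d), $\sqrt NZ_N$ has sub-Gaussian increments for the Euclidean
metric. The packing numbers of $X$ at scale $t\le1$ are at most $(3/t)^p$. The chaining bound
\cite[Corollary 2.2.8]{VW} gives $r\sqrt N\,\E V_N(r)\le C\int_0^r\sqrt{p\log(3/t)}\,dt$, which proves the claim.
\end{proof}

\section{A Family of Unfavorable Instances}

We construct instances in which the population risk is linear, while sampling creates a local minimizer that passes
the $\eps$-strong test. Write $x=(t,u)\in\R\times\R^{p-1}$, and fix $\theta\in(0,1/2]$. The construction uses a
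compact convex set $U\subseteq\B_{1/2}(0)$ and a random function $\psi(u;\xi)$, chosen in one of two ways.
A \emph{random sign} is uniform on $\{-1,1\}$.

\begin{example}[Affine pieces]\label{ex:aff}
Let $1\le D\le\min\{p-1,1/(4\theta^2)\}$ be an integer and $U=[-\theta,\theta]^D\times\{0\}$. Let $\xi=(i,\zeta)$,
with $i$ uniform on $\{1,\ldots,D\}$ and $\zeta$ an independent random sign. Set $\psi(u;\xi)=\zeta u_i$ and
$\beta=0$. Given the sample, let $Y_i$ be the sum of the signs observed with index $i$. Put
$\Gamma=N^{-1}\sum_i|Y_i|$. Define $\wh u\in U$ by $\wh u_i=\theta$ if $Y_i\ge0$ and $\wh u_i=-\theta$ otherwise,
for $i\le D$.
\end{example}

\begin{example}[Smooth pieces]\label{ex:smooth}
Let $U=\B_{1/2}(0)$ and $\varrho=3\sqrt\theta$. Let $A$ be a maximal $2\varrho$-separated subset of $U$. By comparing
volumes,
\begin{equation}\label{eq:sites}
|A|\ge(12\sqrt\theta)^{-(p-1)}.
\end{equation}
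Let $\xi=(\zeta_a)_{a\in A}$ consist of independent random signs. Set $\beta=1$ and
\[
\psi(u;\xi)=\theta\sum_{a\in A}\zeta_a\left(1-\|u-a\|^2/\varrho^2\right)_+^2.
\]
At each $u$ at most one summand is nonzero. Thus $\|\nabla\psi\|\le2\theta/\varrho\le1$, and $\nabla\psi$ is
Lipschitz with constant $8\theta/\varrho^2\le1$. Let $\Gamma$ be the largest of the sample means of the $\zeta_a$,
and let $\wh u\in A$ attain it. The use of independent bits at disjoint locations comes from Tian and Royset
\cite{TR25}; see also \cite{ADS}.
\end{example}

In either example, fix $\eta\in(0,1]$ and $t_0\in\{0,-1/2\}$. Take $X=[t_0,1/2]\times U$ and
\[
f_\pm=\eta t\pm\tfrac12(t-\psi)+\beta\|x\|^2,\qquad g_\pm=\pm\tfrac12(t+\psi)+\beta\|x\|^2,\qquad
h(m)=\frac{(1+m)_+}{1+\eta}.
\]
Then
\begin{equation}\label{eq:m}
m=\eta t+\tfrac12\left(|t-\psi|-|t+\psi|\right)=\eta t-\sgn(t\psi)\min\{|t|,|\psi|\}.
\end{equation}
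On $X$ this function is $(1+\eta)$-Lipschitz and satisfies $|m|\le1$, so Assumption~\ref{ass} holds. Since $\psi$
and $-\psi$ have the same distribution, $\calM(x)=(1+\eta t)/(1+\eta)$ on $X$. In particular,
$s(x)=\eta/(1+\eta)$ whenever $t>t_0$.

\begin{lemma}\label{lm:trap}
Suppose that one of the following holds:
\begin{itemize}
\item[\rm(i)] $t_0=0$ and $\delta<\theta$;
\item[\rm(ii)] $t_0=-1/2$, $\delta\le1/4$ and $\eps<\theta$;
\item[\rm(iii)] $t_0=-1/2$, $\delta\le1/4$, $\eta\le3\theta$, and $\psi$ is that of Example~\ref{ex:smooth}.
\end{itemize}
On the event $\Gamma>\eta$, the point $\wh x=(\theta,\wh u)$ belongs to $\calD_{N;\eps}$ and
$s_\delta(\wh x)=\eta/(1+\eta)$.
\end{lemma}

\begin{proof}
The value of $s_\delta(\wh x)$ follows from $\theta-\delta>t_0$. Let $m_N$ be the sample mean of $m$, and let $r_N$
be the sample mean of $f-g_{\wh x;\eps}$. Here $h^\uparrow=h$ and $h^\downarrow=0$, so it suffices to prove
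\[
r_N(y)\ge m_N(\wh x)=-(\Gamma-\eta)\theta\qquad\forall\,y=(t,u)\in X.
\]
For $t\ge0$, formula \eqref{eq:m} gives, in both examples,
\[
r_N(y)\ge m_N(y)\ge\eta t-\Gamma\min\{t,\theta\}\ge-(\Gamma-\eta)\theta.
\]
This settles (i). In the other cases we show that $r_N(y)\ge0$ for $t<0$.

In case (ii), a fraction $(1+\Gamma)/2$ of the observations have $\psi(\wh u;\xi)=\theta$. For these,
$g_+(\wh x)-g_-(\wh x)=2\theta>\eps$, so $g_{\wh x;\eps}\le g_+$. Each of them contributes at least
$f_--g_+=\eta t+|t|$. Every other observation contributes at least $m\ge\eta t-|t|$. Therefore
$r_N(y)\ge(\Gamma-\eta)|t|\ge0$.

In case (iii), both $g_\pm$ are strongly convex with modulus $3/2$, so
$r_N(y)\ge m_N(y)+\frac34\|y-\wh x\|^2$. Moreover, $\frac34(t-\theta)^2\ge3\theta|t|\ge\eta|t|$. If
$\|u-\wh u\|<\varrho$, then $m_N(y)\ge\eta t$ because $\Gamma>0$. Otherwise $m_N(y)\ge\eta t-\theta$ and
$\frac34\|u-\wh u\|^2\ge\theta$. Either way, $r_N(y)\ge0$.
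\end{proof}

\section{Exact Rate for Affine Pieces}

\begin{lemma}\label{lm:vc}
Suppose that the pieces are affine and that Assumption~\ref{ass}(a)--(c) holds. Let
\[
\calG\triangleq\{\omega\mapsto\calL'(x;v;\omega)\mid x\in\R^p,\ \|v\|\le1\}.
\]
For every probability measure $Q$ and every $\gamma\in(0,1)$, the class $\calG$ has a $\gamma$-net in $L_2(Q)$ with
at most $(C/\gamma)^{Cp}$ elements. Furthermore,
\begin{equation}\label{eq:affbounds}
\E\sup_{x\in X,\ \|v\|\le1}|\calM_N'(x;v)-\calM'(x;v)|\le C\sqrt{\frac pN},\qquad
\E\Delta_N\le\frac C{\sqrt N}.
\end{equation}
\end{lemma}

\begin{proof}
Suppressing $\omega$, we have
\begin{equation}\label{eq:dd}
\calL'(x;v)=h'_+(m(x))\max\{m'(x;v),0\}+h'_-(m(x))\min\{m'(x;v),0\}.
\end{equation}
Fix $\omega$ and a level $\lambda$. Whether $m'(x;v)>\lambda$ is decided by the signs of $f_i(x)-f_j(x)$,
$g_i(x)-g_j(x)$ and $(\nabla f_i-\nabla g_j)^\top v-\lambda$. Each set $\{h'_\pm>\lambda\}$ is empty, the whole line,
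or a half-line with some endpoint $\kappa$. Thus whether $h'_\pm(m(x))>\lambda$ is decided by the signs of
$f_i(x)-g_j(x)-\kappa$. Each test involves at most $K^2$ affine functions of $(x,v)\in\R^{2p}$.

For $n\ge2p$ pairs $(\omega,\lambda)$, these functions have at most $(Cn/p)^{2p}$ sign patterns, which is less than
$2^n$ once $n/p$ is large. The three classes $m'(x;v)$, $h'_+(m(x))$ and $h'_-(m(x))$ therefore have VC-subgraph
dimension at most $Cp$. They are bounded by $2K$. The covering bound now follows from \cite[Theorem 2.6.7]{VW} and
\eqref{eq:dd}. The entropy integral bound \cite[Theorem 2.14.1]{VW} then gives the first inequality in
\eqref{eq:affbounds}.

For the second, we use Maurer's inequality \cite{Maurer}: if the $\phi_n:\R^k\to\R$ are $L$-Lipschitz and
$\sigma_n,\sigma_{nj}$ are independent random signs, then
\[
\E\sup_x\sum_n\sigma_n\phi_n(a_n(x))\le\sqrt2\,L\,\E\sup_x\sum_{n,j}\sigma_{nj}a_{nj}(x).
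\]
Let $a_n(x)$ be the vector of values of the pieces at $(x,\xi^n)$, so that $L=\sqrt2K$ is admissible. The last
expectation is at most $\E\|\sum_{n,j}\sigma_{nj}\nabla a_{nj}\|\le K\sqrt{KN}$. Symmetrization, applied to both terms
of $\Delta_N=\sup Z_N+\sup(-Z_N)$, completes the proof.
\end{proof}

\begin{theorem}\label{th:affine}
For all $N\ge1$, $p\ge2$, $\eps\in[0,\infty]$ and $\delta\in[0,1/4]$,
\[
\calW^{\rm aff}(N,p,\eps,\delta)\asymp\min\left\{1,\ \sqrt{\frac pN},\ \frac1{\min\{\eps,\delta\}\sqrt N}\right\}.
\]
\end{theorem}

\begin{proof}
Slopes are at most $1$. Points of $\calD_{N;\eps}$ are d-stationary, so the first inequality in
\eqref{eq:affbounds} gives the bound $C\sqrt{p/N}$. If $r=\min\{\eps,\delta\}/(2K)$ is positive, then
Lemma~\ref{lm:transfer} gives $s_\delta\le\Delta_N/r$ on $\calD_{N;\eps}$. This yields the third bound.

For the lower bound, monotonicity allows us to assume $\min\{\eps,\delta\}>0$. In Example~\ref{ex:aff}, take
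\[
\theta=2\min\{\eps,\delta\},\qquad D=\min\{p-1,\,N,\,\lfloor1/(4\theta^2)\rfloor\},\qquad\eta=\tfrac14\sqrt{D/N}.
\]
With $\nu=N/D\ge1$, we have $\E Y_i^2=\nu$ and $\E Y_i^4\le4\nu^2$. H\"older's inequality gives
$\E|Y_i|\ge\sqrt\nu/2$. Hence $\E\Gamma\ge2\eta$, while $\E\Gamma^2\le D/N$. By the Paley--Zygmund inequality,
$\Gamma>\eta$ with probability at least $1/16$. Case (i) or (ii) of Lemma~\ref{lm:trap} applies, so
$\calW^{\rm aff}\ge\eta/32$.
\end{proof}

\section{Exact Rate for Smooth Convex Pieces}

The bound of Lemma~\ref{lm:chain} treats the roughly $r^{-p}$ balls of radius $r$ in $X$ as separate sources of
error. A difference-max loss has far fewer. Away from its kinks it is nearly linear, its significant kinks lie on
hypersurfaces, and at scales below $\sqrt r$ its pieces may be treated as affine. We make this precise by an adaptive
dyadic partition, a device familiar from the approximation of images with smooth edges \cite{Donoho}. Define
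\[
\calF_r\triangleq\{F_{x,y}\mid x,y\in X,\ \|y-x\|\le r\},\qquad
F_{x,y}(\omega)\triangleq\frac{\calL(y;\omega)-\calL(x;\omega)}r\in[-1,1].
\]
In the next two statements and their proofs, $C$ may depend on $p$ and $K$, and $C_\gamma$ may also depend on
$\gamma$. Neither depends on the instance.

\begin{lemma}\label{lm:entropy}
Let $p\ge2$ and $\gamma\in(0,1)$. For $0<r\le1/C_\gamma$, the class $\calF_r$ is covered by at most
$C_\gamma r^{-(p-1)/2}$ sets of $L_2(\IP)$-diameter at most $C\gamma$.
\end{lemma}

\begin{proof}
\emph{Step 1: counting cubes that meet kinks.} For $1\le l\le\lceil2K/\gamma\rceil$, define the threshold
$\kappa_l(z)=\inf\{t\mid h'_+(t;z)\ge-K+l\gamma\}$. On an interval containing no threshold, $h'_+$ varies by at most
$\gamma$. The \emph{switching functions} of $\omega$ are $f_i-f_j$, $g_i-g_j$, and $f_i-g_j-\kappa_l$ for finite
$\kappa_l$. There are at most $C_\gamma$ of them. Their gradients are $2K$-Lipschitz and bounded by $2K$ on $\B_2(0)$.
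A \emph{crossing} is a point of $X$ at which some switching function $\phi$ satisfies $\phi=0$ and
$\|\nabla\phi\|>\gamma$.

For a dyadic cube $Q$, let $3Q$ be the concentric cube with three times its side. Let $\ell_0$ be the largest power of
two with $3\ell_0\sqrt p\le\gamma/(8K)$. We claim that, for every $\omega$ and every dyadic $\ell\le\ell_0$, at most
$C_\gamma\ell^{1-p}$ cubes $Q$ of side $\ell$ have a crossing in $3Q$.

Fix $\phi$ and choose a maximal $\gamma/(8K)$-separated set of its crossings. This set has at most $C_\gamma$ points.
On the ball of radius $\gamma/(4K)$ about any one of them, the derivative of $\phi$ in some fixed unit direction is at
least $\gamma/2$. By Fubini's theorem, the part of this ball where $|\phi|\le6K\ell\sqrt p$ has volume at most
$C_\gamma\ell$. Every cube counted for $\phi$ lies in one of these parts. Dividing by $\ell^p$ proves the claim.

Call $Q$ \emph{heavy} if $3Q$ contains a crossing with probability greater than $\gamma^2$, and \emph{light}
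otherwise. Taking expectations in the claim shows that at most $C_\gamma\ell^{1-p}$ cubes of side $\ell$ are heavy.

\emph{Step 2: the partition.} Let $\ell_*$ be the power of two in $(\gamma\sqrt r/2,\gamma\sqrt r]$. For small $r$ we
have $r\le\ell_*\le\ell_0$. Start with the cubes of side $\ell_0$ that meet $X$. Subdivide heavy cubes until every
cube is light or has side $\ell_*$. Since $p\ge2$, the number of final cubes is at most
\[
C_\gamma\sum_{\ell_*\le\ell\le\ell_0,\ \ell\text{ dyadic}}\ell^{1-p}\le C_\gamma r^{-(p-1)/2}.
\]
It remains to cover, for each final cube $Q$, the functions $F_{x,y}$ with $x\in Q$ by $C_\gamma$ sets of diameter
$C\gamma$. For these functions both $x$ and $y$ lie in the convex set $P=X\cap3Q$.

\emph{Step 3: light cubes.} Suppose that $\omega$ has no crossing in $3Q$. If $f_i$ and $f_j$ are each active
somewhere in $P$, then $f_i-f_j$ vanishes somewhere in $P$, and its gradient there has norm at most $\gamma$. Hence
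the gradients of all such pieces, at all points of $P$, are within $2\gamma$ of one another. The same holds for $g$.
Let $a=\nabla f_i-\nabla g_j$ for one active pair at one point of $P$. Then $m(x)-a^\top x$ is $4\gamma$-Lipschitz on
$P$.

If the interval $m(P)$ contains a threshold, then some $f_i-g_j-\kappa_l$ vanishes at a point of $P$ where $i$ and $j$
are active. This point is not a crossing, so $\|a\|\le5\gamma$ and $\calL$ is $C\gamma$-Lipschitz on $P$. If $m(P)$
contains no threshold, then $h$ differs from a linear function by a $\gamma$-Lipschitz function on $m(P)$. In both
cases, $\calL$ differs on $P$ from a linear function with gradient norm at most $2K^2$ by a $C\gamma$-Lipschitz
function.

Thus $\|(y-x)-(y'-x')\|\le\gamma r$ implies $|F_{x,y}(\omega)-F_{x',y'}(\omega)|\le C\gamma$. For a light cube the
excluded $\omega$ have probability at most $\gamma^2$, so the $L_2(\IP)$-distance is also at most $C\gamma$. Grouping
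the pairs according to $(y-x)/r\in\B_1(0)$ gives the required cover.

\emph{Step 4: cubes of side $\ell_*$.} Replace each piece by its linearization at the center of $Q$. This changes
$\calL$ on $P$ by at most $C\ell_*^2\le C\gamma^2r$, and so changes $F_{x,y}$ by at most $C\gamma^2$. For the
resulting loss $\widetilde\calL$,
\[
\frac{\widetilde\calL(y)-\widetilde\calL(x)}r=\int_0^1\widetilde\calL'\Big(x+t(y-x);\frac{y-x}r\Big)\,dt.
\]
By Lemma~\ref{lm:vc}, the integrands have a $\gamma$-net in $L_2(\IP)$ consisting of at most $C_\gamma$ functions
bounded by $2K^2$. Each integral is within $\gamma$ of the convex hull of this net. That hull is covered by $C_\gamma$
sets of diameter $\gamma$, which finishes the proof.
\end{proof}

\begin{proposition}\label{pr:modulus}
Fix $p\ge2$, and let $r=r_N\to0$ with $\log(1/r)=o(N)$. Then, uniformly over instances,
\[
\E V_N(r)\le(1+o(1))\sqrt{\frac{(p-1)\log(1/r)}N}.
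\]
\end{proposition}

\begin{proof}
Let $\IP_N$ be the empirical measure, so that $V_N(r)=\sup_{F\in\calF_r}|(\IP_N-\IP)F|$. Fix $\gamma\in(0,1)$. The
pairs $(x,y)$ indexing $\calF_r$ have a $\gamma r$-net, for the norm $\max\{\|x\|,\|y\|\}$, with at most
$(3/(\gamma r))^{2p}$ elements. Restricting the supremum to this net changes it by at most $2\gamma V_N(\gamma r)$.

Choose one member of $\calF_r$ in each set of the cover in Lemma~\ref{lm:entropy}. Each function indexed by the net
equals one of these representatives plus a remainder that is bounded by $2$ and has $L_2(\IP)$-norm at most $C\gamma$.
For $n$ functions with values in $[-1,1]$, Hoeffding's lemma bounds the expected maximum of $|(\IP_N-\IP)F|$ by
$\sqrt{2\log(2n)/N}$. Apply this to the representatives, and apply Bernstein's maximal inequality
\cite[Lemmas 2.2.9 and 2.2.10]{VW} to the remainders. With $\Lambda=\log(3/(\gamma r))$, we obtain
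\[
\E V_N(r)\le\sqrt{\frac{2\log(2C_\gamma)+(p-1)\log(1/r)}N}+C\left(\gamma\sqrt{\frac\Lambda N}+\frac\Lambda N\right)
+2\gamma\,\E V_N(\gamma r).
\]
By Lemma~\ref{lm:chain}, the last term is at most $C\gamma\sqrt{\Lambda/N}$. Divide by $\sqrt{\log(1/r)/N}$, let
$N\to\infty$, and then let $\gamma\downarrow0$.
\end{proof}

\begin{theorem}\label{th:smooth}
Let $N\ge1$, $p\ge2$, $\eps\in[0,\infty]$, $\delta\in[0,1/4]$ and $\theta_*=\min\{\eps,\delta,\sqrt{p/N}\}$.
\begin{itemize}
\item[\rm(a)] With constants depending only on $K$,
\[
\calW(N,p,\eps,\delta)\asymp T\triangleq\min\left\{1,\ \sqrt{\frac{p\log(1/\theta_*)}N}\right\}.
\]
\item[\rm(b)] Let $p$ be fixed and $N\to\infty$, with $\eps$ and $\delta$ allowed to depend on $N$. If
$\log(1/\theta_*)=o(N)$, then
\[
\calW(N,p,\eps,\delta)=(1+o(1))\sqrt{\frac{(p-1)\log(1/\theta_*)}N}.
\]
In particular, $\calW\sim\sqrt{(p-1)\log N/(2N)}$ for fixed positive $\eps$ and $\delta$.
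\end{itemize}
\end{theorem}

\begin{proof}
By monotonicity and the bound $\calW\le1$, we may assume $\theta_*>0$. With $r=\theta_*/(2K)$,
Lemma~\ref{lm:transfer} gives $s_\delta\le V_N(r)+K\sqrt{p/N}$ on $\calD_{N;\eps}$. The upper bounds in (a) and (b)
follow from Lemma~\ref{lm:chain} and Proposition~\ref{pr:modulus}, respectively.

For the lower bound in (a), take $\theta=\sqrt{\theta_*}/144$ in Example~\ref{ex:smooth}. By \eqref{eq:sites},
$\log|A|\ge\frac14(p-1)\log(1/\theta_*)$. By the Paley--Zygmund inequality and symmetry, a sum of $n$ independent
random signs is at least $\sqrt n/2$ with probability at least $3/32>e^{-3}$. Split $N$ signs into $j\le N$ blocks,
each of size at least $N/(2j)$. This shows that their mean is at least $\sqrt{j/(8N)}$ with probability at least
$e^{-3j}$. Choose
\[
j=\min\big\{N,\ \max\{1,\lfloor\tfrac13\log|A|\rfloor\}\big\}.
\]
The $|A|$ sample means are independent, so $\Gamma\ge\sqrt{j/(8N)}$ with probability at least $e^{-3}$. On that event
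$\Gamma>\eta\triangleq cT$, where $c\le144^{-2}$ is a sufficiently small absolute constant.

We check that Lemma~\ref{lm:trap} applies. If $\theta_*\ge144^{-2}$, then $\eta\le c\le\theta$, and we use (iii). If
$\theta_*=\sqrt{p/N}$, then $T\le\theta_*\sqrt{\log(1/\theta_*)}\le\sqrt{\theta_*}=144\theta$, and we again use (iii).
In the remaining case $\min\{\eps,\delta\}=\theta_*<\theta$, and we use (i) or (ii). Thus $\calW\ge e^{-3}\eta/2$.

For the lower bound in (b), fix $\alpha\in(0,1)$ and take
\[
\theta=\theta_*\log N,\qquad\eta=(1-\alpha)\sqrt{(p-1)\log(1/\theta_*)/N}.
\]
Both tend to zero, and $N\eta^2\to\infty$. Since $\theta_*\le\sqrt{p/N}$, \eqref{eq:sites} gives
$\log|A|\ge(1-o(1))\frac{p-1}2\log(1/\theta_*)$. By the moderate deviation principle \cite[Theorem 3.7.1]{DZ}, each
sample mean exceeds $\eta$ with probability $\exp(-(1+o(1))N\eta^2/2)$. The product of this probability and $|A|$
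diverges, so $\IP(\Gamma>\eta)\to1$. For large $N$, either $\min\{\eps,\delta\}=\theta_*<\theta$, or
$\theta_*=\sqrt{p/N}$ and $\eta\le\theta$. Lemma~\ref{lm:trap} therefore gives $\calW\ge(1-o(1))\eta$. Let
$\alpha\downarrow0$.
\end{proof}

\section{Application: Noisy Phase Retrieval with a General Design}

We now show that the dependence on the tolerance also appears in a correctly specified statistical model. Let
\begin{equation}\label{eq:phase}
z=|\xi^\top\bar x|+\zeta,\qquad\calL(x;\omega)=(z-|\xi^\top x|)^2,\qquad X=\B_1(0).
\end{equation}
We assume that $\bar x\in X$, that $\|\xi\|\le2$, and that the noise $\zeta$ is independent of $\xi$, has mean zero
and satisfies $|\zeta|\le1$. The analysis in \cite[Section 8]{QCLP} concerns the uniform design on the sphere in
fixed dimension. Here we define $\calW^{\rm pr}$ as in \eqref{eq:W}, with the supremum over all models
\eqref{eq:phase}.

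Take $f=\max\{\xi^\top x,-\xi^\top x\}$, $g=0$, $h^\uparrow(t;z)=(t-z)_+^2$ and $h^\downarrow(t;z)=(z-t)_+^2$. On $X$,
only arguments $t\in[-2,2]$ occur. After extending $h$ linearly outside this interval and dividing it by $20$, we
have an affine instance with $K=10$. All constants in this section are absolute.

\begin{proposition}\label{pr:phaseupper}
For the model \eqref{eq:phase} and $\eps>0$,
\[
\E\sup_{x\in\calD_{N;\eps}}s(x)\le C\left(N^{-1/4}+\frac1{\eps\sqrt N}\right).
\]
\end{proposition}

\begin{proof}
Up to a constant, $\calM(x)=\E(\xi^\top x)^2-2\E[|\xi^\top\bar x|\,|\xi^\top x|]$ on $\R^p$. Hence
$\calM-4\|\bullet\|^2$ is concave, and $\calM(x+rv)\le\calM(x)+r\calM'(x;v)+4r^2$ for $\|v\|\le1$. Take
$x\in\calD_{N;\eps}$ and $r=\min\{N^{-1/4}/2,\eps/20\}$.

Suppose that $\|x\|\le1/2$ or $v^\top x\le0$. The projection $y$ of $x+rv$ onto $X$ is then within $r^2$ of $x+rv$ and
within $r$ of $x$. Lemma~\ref{lm:transfer} gives $\calM(y)\ge\calM(x)-\Delta_N$. Thus
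\begin{equation}\label{eq:tangent}
\calM'(x;v)\ge-\Delta_N/r-Cr.
\end{equation}

For any other feasible unit direction $v$, the point $x$ is interior to $X$, and $v=v_\perp+\lambda x$ with
$v_\perp^\top x=0$ and $0<\lambda\le2$. Positive homogeneity of $|\xi^\top\bullet|$ gives
$\calM'(x;v)=\calM'(x;v_\perp)+\lambda\calM'(x;x)$. The function $q(t)=Z_N(tx)$ is quadratic for $t\ge0$, so
$|q'(1)|=|3q(1)-4q(1/2)+q(0)|\le4\Delta_N$. As $\calM_N'(x;x)\ge0$, we get $\calM'(x;x)\ge-4\Delta_N$.
Applying \eqref{eq:tangent} to $v_\perp$, we conclude that $s(x)\le\Delta_N/r+Cr+8\Delta_N$. Now use
\eqref{eq:affbounds}.
\end{proof}

\subsection{A design with many rarely observed coordinates}

Write $x=(a,t,u)\in\R\times\R\times\R^{p-2}$. Choose an integer $D\le p-2$ and numbers $\gamma\in(0,1]$ and
$\tau\ge0$. Let $\bar x=(1/10,-\tau,0)$ and let $\zeta$ be a random sign. Define the design by
\[
\xi^\top x=\begin{cases}a+t\ \text{ or }\ a-t,&\text{with probability $0.495$ each},\\
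w_i\triangleq t+\gamma u_i,&\text{with probability $1/(100D)$ for each $i=1,\ldots,D$}.\end{cases}
\]
On the region $a>|t|$, and for $\tau\le1/10$, the population risk is
\begin{equation}\label{eq:Mphase}
\calM(x)=1+0.99\left[(a-\tfrac1{10})^2+(t+\tau)^2\right]+\frac1{100D}\sum_{i=1}^D(|w_i|-\tau)^2.
\end{equation}
Let $n_\pm$ and $\bar z_\pm$ be the counts and mean responses of the first two types of observations. Let $n_i$ be
the count of type $i$, let $Y_i$ be the sum of its noises, and put $S_i=n_i\tau+Y_i$. Then
\begin{equation}\label{eq:MNphase}
N\calM_N(x)=\text{const}+Q(a,t)+\sum_{i=1}^D\left(n_iw_i^2-2S_i|w_i|\right),\qquad
Q(a,t)\triangleq\sum_\pm n_\pm(|a\pm t|-\bar z_\pm)^2.
\end{equation}
At $t=0$, the vector $u$ can lower this risk only through the types with $S_i>0$. At a suitable $t\ne0$ it can exploit
the types of both signs. This creates a barrier in $\calM_N$ near $t=0$.

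Put $b=\gamma/\sqrt D$ and $c_1=10^{-4}$. For a sufficiently large constant $C_1$, assume that
\begin{equation}\label{eq:regime}
\min\{D,N/D\}\ge C_1,\qquad\max\{b,\tau\}\le c_1\sqrt{D/N}.
\end{equation}
Write $\mathbf n=(n_i)_{i\le D}$ and $Y=(Y_i)_{i\le D}$, and let $Y_+$ be the positive part of $Y$. Let $\calE$ be the
event on which
\begin{gather*}
n_\pm\ge\frac N3,\qquad\sum_\pm n_\pm\big(\bar z_\pm-(\tfrac1{10}\mp\tau)\big)^2\le100,\qquad
\|\mathbf n\|\le\frac N{10\sqrt D},\\
\Big|\sum_iY_i\Big|\le\sqrt N,\qquad\|Y\|\le\sqrt N,\qquad\|Y\|_1\ge0.079\sqrt{ND},\qquad
0.07\le\frac{\|Y_+\|}{\sqrt N}\le0.071.
\end{gather*}
On $\calE$, every $(a,t)$ satisfies
\begin{equation}\label{eq:local}
\left|\,|a\pm t|-\tfrac1{10}\right|\le\tau+\big(\sqrt{Q(a,t)}+10\big)\sqrt{3/N}.
\end{equation}
Let $a_*\ge0$ minimize the even function $Q(\bullet,0)$, with minimum $Q_*$. On $\calE$ we have
$\sqrt{Q_*}\le\sqrt{Q(1/10,0)}\le\sqrt N\tau+10$. Thus $|a_*-1/10|\le0.01$ by \eqref{eq:regime} and \eqref{eq:local}.
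Define $x^\circ=(a_*,b,u^\circ)$, where $u_i^\circ=0.99\sgn(Y_i)/\sqrt D$ for $i\le D$ and the other entries are zero.
On $\calE$ it satisfies $\|x^\circ\|<1$, $a_*>b$ and $0<w_i^\circ<2b$.

\begin{lemma}\label{lm:barrier}
Under \eqref{eq:regime}, $\IP(\calE)\ge3/4$. On $\calE$, every $x\in X$ with $|t|\le b/20$ satisfies
$\calM_N(x)>\calM_N(x^\circ)$.
\end{lemma}

\begin{proof}
Put $\nu=N/(100D)\ge1$. The sum over $\pm$ in the definition of $\calE$ has mean at most $2$. Also
$\E\|\mathbf n\|^2\le2D\nu^2$ and $\E(\sum_iY_i)^2=\E\|Y\|^2=N/100$. By Markov's inequality, the four corresponding
conditions fail with total probability at most $0.06$.

The other conditions hold with probability tending to one as $\min\{D,N/D\}\to\infty$. This is clear for $n_\pm$.
Each $Y_i/\sqrt\nu$ has variance one and is asymptotically normal, so $\E\|Y\|_1\sim\frac1{10}\sqrt{2ND/\pi}$. The
Efron--Stein inequality bounds the variance of $\|Y\|_1$ by $2N$. By symmetry $\E\|Y_+\|^2=N/200$, and conditioning
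on $\mathbf n$ bounds the variance of $\|Y_+\|^2$ by $3\E\|\mathbf n\|^2+N/4=o(N^2)$. Since
$\frac1{10}\sqrt{2/\pi}>0.079$ and $0.07<200^{-1/2}<0.071$, the probability claim follows.

Now work on $\calE$ and let $|t|\le b/20$. The function $\sqrt Q$ is $\sqrt N$-Lipschitz in $t$, so
\[
Q(a_*,b)-Q(a,t)\le4b\sqrt{NQ_*}+Nb^2.
\]
Furthermore,
\begin{gather*}
\sum_iS_i|w_i|\le\frac b{20}\|Y\|_1+b\sqrt D\,\|Y_+\|+N\tau b,\\
\sum_iS_iw_i^\circ\ge0.99\,b\|Y\|_1-b\sqrt N,\qquad\sum_in_i(w_i^\circ)^2\le4Nb^2.
\end{gather*}
The first inequality uses $\sum_in_i|w_i|\le Nb/20+b\sqrt D\|\mathbf n\|\le Nb$. Substituting in \eqref{eq:MNphase},
\begin{align*}
\frac{N(\calM_N(x)-\calM_N(x^\circ))}{2b}&\ge0.94\|Y\|_1-\sqrt D\,\|Y_+\|-21\sqrt N-3N(\tau+b)\\
&\ge\left(0.003-\frac{21}{\sqrt D}-6c_1\right)\sqrt{ND}>0.\qedhere
\end{align*}
\end{proof}

When $D\le\sqrt N$, the barrier displaces all global minimizers.

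\begin{proposition}\label{pr:global}
Let $C_1\le D\le\sqrt N$, $\tau=0$ and $\gamma=c_1D/\sqrt N$, so that $b=c_1\sqrt{D/N}$. With probability at least
$1/2$, every global minimizer $\wh x$ of \eqref{eq:emp} satisfies $s_{b/40}(\wh x)\ge0.03\,b$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lm:barrier} and \eqref{eq:affbounds}, with probability at least $1/2$ both $\calE$ and
$\Delta_N\le C/\sqrt N$ hold. Then $|\wh t|>b/20$, and
\[
0.495\sum_\pm\left(|\wh a\pm\wh t|-\tfrac1{10}\right)^2+\frac1{100D}\sum_i\wh w_i^2
=\calM(\wh x)-\calM(\bar x)\le\frac C{\sqrt N}.
\]
Also $|\wh t|\le(D^{-1}\sum_i\wh w_i^2)^{1/2}+b$. For large $C_1$, these bounds give $|\wh t|\le0.01$ and
$|\wh a|\ge0.08$. Every $x\in X\cap\B_{b/40}(\wh x)$ therefore has $|a|>|t|\ge b/40$. At such a point,
\[
\sgn(t)\,\partial_t\calM(x)=2|t|+0.02\sgn(t)\frac\gamma D\sum_{i=1}^Du_i\ge\frac b{20}-\frac b{50}=0.03\,b.
\]
Moving $t$ toward zero is feasible, so $s(x)\ge0.03\,b$.
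\end{proof}

For larger $D$, the barrier traps an $\eps$-strong d-stationary point on the side away from the signal.

\begin{proposition}\label{pr:local}
Let $C_2$ be a sufficiently large constant, and let $C_2\sqrt N\le D\le N/C_2$. Take $\gamma=1$,
$\tau=c_1\sqrt{D/N}$ and $\eps\le1/(20\sqrt D)$. With probability at least $1/2$, some $\wh x\in\calD_{N;\eps}$
satisfies $s_{\tau/4}(\wh x)\ge\tau/2$.
\end{proposition}

\begin{proof}
For large $C_2$, condition \eqref{eq:regime} holds, $b\le\tau$, and $N\tau^2\ge\max\{100,\sqrt N\}$. Let
$n_*=\max_in_i$. Chernoff's bound gives $\IP(n_*>\sqrt N/100)\le N2^{-\sqrt N/100}\le1/4$, because $N\ge C_2^4$. We
work on $\calE\cap\{n_*\le\sqrt N/100\}$.

\emph{Step 1: location of the point.} The risk $\calM_N$ is a convex quadratic on the convex set
\[
X_+=\{x\in X\mid a\ge|t|,\ w_i\ge0\text{ for all }i\le D\},
\]
which contains $x^\circ$ in its interior. Let $\wh x$ minimize $\calM_N$ on $X_+$. If $\wh t\le b/20$, the segment
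from $\wh x$ to $x^\circ$ contains a point with $t=b/20$ and risk at most $\calM_N(x^\circ)$. This contradicts
Lemma~\ref{lm:barrier}, so $\wh t>b/20$. Comparison with $(a_*,0,0)\in X_+$ gives
\[
Q(\wh a,\wh t)\le Q_*+N\tau^2+2\Big|\sum_iY_i\Big|+2\|Y\|\le9N\tau^2.
\]
By \eqref{eq:local}, $|\wh a\pm\wh t-1/10|\le8\tau$. In particular $\wh t\le8\tau$.

\emph{Step 2: distance from the concave kinks.} By Slater's condition, the constraint $\|x\|^2\le1$ has a multiplier
$\mu\ge0$ for the objective $N\calM_N$. Increasing $u_i$ preserves all the other constraints, so
$n_i\wh w_i-S_i+\mu\wh u_i\ge0$. We use this inequality in two equivalent forms:
\[
(n_i+\mu)\wh u_i\ge S_i-n_i\wh t,\qquad(n_i+\mu)\wh w_i\ge S_i+\mu\wh t.
\]
The first implies $(Y_i)_+\le(n_*+\mu)|\wh u_i|+n_i\wh t$. Hence
$n_*+\mu\ge\|Y_+\|-\wh t\,\|\mathbf n\|\ge0.06\sqrt N$, and so $\mu>n_*$. The second form now gives
\begin{equation}\label{eq:margin}
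\wh w_i\ge\wh t/2>b/40\ge\eps/2\qquad\text{whenever }S_i>0.
\end{equation}

\emph{Step 3: strong d-stationarity.} Every $x\in X$ close to $\wh x$ has $a>t>0$, and has $w_i>0$ whenever $S_i>0$.
For each $i$ with $w_i<0$, replace $u_i$ by $-t$. This decreases $|u_i|$ and replaces the nonnegative term
$n_iw_i^2-2S_i|w_i|$ by zero. The resulting point lies in $X_+$. Thus $\wh x$ is a local minimizer of $\calM_N$ on
$X$, and by \eqref{eq:major} also of $R_{N;\wh x;\eps}$.

The latter function is convex. Indeed, an observation with $2\xi^\top\wh x>\eps$ has a single $\eps$-active piece and
contributes the convex function
\[
y\mapsto(|\xi^\top y|-z)_+^2+(z-\xi^\top y)_+^2.
\]
Every other observation has both pieces $\eps$-active and contributes its original loss. By Step 1 and
\eqref{eq:margin}, these observations form whole types $i$ with $S_i\le0$. The total loss of each such type is convex
by \eqref{eq:MNphase}. Hence $\wh x$ minimizes $R_{N;\wh x;\eps}$ over $X$, that is, $\wh x\in\calD_{N;\eps}$.

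\emph{Step 4: the population slope.} Let $x\in X\cap\B_{\tau/4}(\wh x)$. Then $-\tau/4\le t\le9\tau$ and
$|a-1/10|\le9\tau$. The direction $v=-(0,1,u)$ has norm at most $\sqrt2$. It is feasible, because
$x^\top v=-t-\|u\|^2<0$ if $\|x\|=1$. Along $v$, each $w_i$ changes at rate at most $2$, and
$D^{-1}\sum_i|w_i|\le|t|+b\le10\tau$. By \eqref{eq:Mphase},
\[
\calM'(x;v)\le-1.98(t+\tau)+0.04\cdot11\tau\le-\tau.
\]
Thus $s(x)\ge\tau/2$.
\end{proof}

\begin{theorem}\label{th:phase}
Let $N\ge1$, $p\ge2$, $\eps\in[0,\infty]$ and $d=\min\{N,\,p,\,\sqrt N+\eps^{-2}\}$. There are absolute constants
$c,C>0$ such that
\[
c\sqrt{\frac dN}\le\calW^{\rm pr}(N,p,\eps,\delta)\le C\sqrt{\frac dN}\qquad
\text{for all }\ 0\le\delta\le c\sqrt{\frac dN}.
\]
\end{theorem}

\begin{proof}
The upper bound follows from Theorem~\ref{th:affine} with $\delta=0$ and Proposition~\ref{pr:phaseupper}. For the
lower bound we may assume $C_2\ge800$, and we consider three cases.

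Suppose that $d\le(C_1+2)^2$. Let $\xi$ be the first coordinate vector, let $\bar x=\xi/2$, and let $\zeta$ be a
random sign. With probability at least $3/32$, the mean noise is at least $1/(2\sqrt N)$. Every global minimizer then
has $|\wh x_1|\ge1/2+1/(2\sqrt N)$. Since $\calM(x)=1+(|x_1|-1/2)^2$, we get $s_\delta(\wh x)\ge1/(2\sqrt N)$ for
$\delta\le1/(4\sqrt N)$.

If $(C_1+2)^2<d\le2C_2^2\sqrt N$, apply Proposition~\ref{pr:global} with $D=\min\{p-2,\lfloor\sqrt N\rfloor\}$. This
choice satisfies $D\ge C_1$ and $D\ge cd$.

If $d>2C_2^2\sqrt N$, take $D=\lfloor d/C_2\rfloor$. Then $C_2\sqrt N\le D\le\min\{p-2,N/C_2\}$ and
$\eps^{-2}\ge d/2\ge400D$, so Proposition~\ref{pr:local} applies.
\end{proof}

\begin{remark}
Davis and Drusvyatskiy \cite[Section 1]{DD} asked whether their dimension-free rate $N^{-1/4}$ for gradients of
Moreau envelopes can be improved to $N^{-1/2}$. The loss \eqref{eq:phase} is outside their weakly convex setting, but
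the same floor occurs for a convex linear model. Let $X$ be the unit ball of $\R^{1+2N}$ and $\beta=N^{-1/4}/2$. Take
the loss $(\beta^2-\beta t-u_i)_+$, with $i$ uniform on $\{1,\ldots,2N\}$. Put $\wh u_i=\beta^2$ for the observed
indices and $\wh u_i=0$ otherwise. The point $\wh x=(0,\wh u)\in X$ has zero empirical risk, so the empirical envelope
has zero gradient there.

On the other hand, $\calM(\wh x)\ge\beta^2/2$, $\calM(\beta,\wh u)=0$, and $\calM$ is $3\beta$-Lipschitz. Let $y$
minimize $\calM+\frac12\|\bullet-\wh x\|^2$ on $X$, and put $\rho=\|\wh x-y\|\le3\beta$. The subgradient inequality at
$y$ gives $\calM(y)\le\rho(\rho+\beta)\le4\beta\rho$. Hence $\beta^2/2\le\calM(y)+3\beta\rho\le7\beta\rho$. The
gradient of the population envelope at $\wh x$ thus has norm $\rho\ge N^{-1/4}/28$, for every sample.
\end{remark}

\section{Concluding Remarks}

The tolerance in strong d-stationarity sets the finest scale at which sampling error affects the solution. For smooth
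convex pieces the cost of that scale is logarithmic, and its constant comes from the $r^{-(p-1)/2}$ nearly flat
patches of the kink surfaces. For affine pieces the cost is the smaller of the dimension and the inverse square of the
scale. In phase retrieval with $\sqrt N\le p\le N$, the worst-case slope improves exactly while $\eps$ increases from
$p^{-1/2}$ to $N^{-1/4}$.

These are worst-case statements. The unfavorable instances depend on $N$, and a particular distribution may behave
better. We have not determined the dependence on the number of pieces, the leading constants in the affine case, or the
limit of $\calW$ when $\log(1/\eps)$ is proportional to $N$.

\end{document}
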